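# THE ASYMPTOTICALLY OPTIMAL MEASUREMENT RATE-MSE TRADEOFF FOR LOG-CONCAVE AMPLITUDES AT HIGH SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a measurement matrix can save measurements by locating only the large entries of a sparse vector. The vector has length $n$, a uniformly random support of size $k$, and i.i.d. symmetric log-concave amplitudes. We prove a lower bound on the mean square error (MSE) for every power-constrained matrix chosen independently of the vector. The bound is tight when $k$ and the signal-to-noise ratio $\mathsf{snr}$ tend to infinity with $\log\mathsf{snr}=o(\log(n/k))$, and the optimal MSE then falls linearly with the number of measurements. In the same limit, we show that locating the largest entries can require the full information-theoretic cost of the whole support. This holds for every fixed fraction of the signal power if the amplitudes are uniform, and for fractions of at least $0.81$ if they are Gaussian.

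***Index Terms***— Compressive sensing, partial support recovery, MSE, converse, log-concave distribution.

## 1. INTRODUCTION

Most of the power of a sparse signal often lies in a minority of its non-zero entries. Blasco-Serrano, Zachariah, Sundman, Thobaben and Skoglund [1, 2] turned this observation into an achievable tradeoff between the measurement rate and the MSE. Building on [3], they use a Gaussian matrix, locate the entries that carry a fraction $\gamma$ of the power, and treat the rest as noise.

The standard converses for arbitrary matrices compare the information to be conveyed with the capacity of the measurements [4, 5, 6]. They limit how many entries can be located, but not which ones. Suppose that the capacity suffices for half of the positions and that the amplitudes are Gaussian, as in the numerical example of [1]. Locating the larger half would give a normalized MSE of $0.07$, whereas locating a random half gives $0.5$.

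In this paper we show that $0.5$ is the correct value, asymptotically at high SNR, over all matrices chosen independently of the signal. The same conclusion holds for every symmetric log-concave amplitude law. The reason is that all entries use the same set of columns. Once the large entries have been removed, the small ones can be amplified until they look like large ones, so a matrix that reveals the former must also reveal the latter.

*Notation:* Random variables are written in upper case and vectors in bold face. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\boldsymbol\phi_i$ is column $i$ of $\boldsymbol\phi$. Logarithms are natural and $x^+=\max(x,0)$. Mutual information and differential entropy are denoted by $I$ and $h$. We write $\mathbb E\{U;\mathcal E\}$ for the expectation of $U$ times the indicator of the event $\mathcal E$.

## 2. PROBLEM FORMULATION

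Let $n\ge 2k$, and let $(S_1,\dots,S_k)$ be uniform over the $k$-tuples of distinct elements of $\{1,\dots,n\}$. Independently, let $\boldsymbol V=(V_1,\dots,V_k)$ have i.i.d. entries with a symmetric log-concave density of unit variance. The Gaussian, Laplace and uniform laws are examples. The signal is

$$X_i=\begin{cases}V_j/\sqrt k&\text{if } i=S_j,\\ 0&\text{if } i\notin\{S_1,\dots,S_k\},\end{cases}$$

so that $\mathbb E\|\boldsymbol X\|^2=1$. We observe

$$\boldsymbol Y=\boldsymbol\phi\boldsymbol X+\boldsymbol Z,$$

where $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,P_z\boldsymbol I_m)$ is independent of $\boldsymbol X$.

A matrix $\boldsymbol\phi\in\mathbb R^{m\times n}$ is *admissible* if $\|\boldsymbol\phi\|^2\le nmP_\Phi$. It may be designed for the law of $\boldsymbol X$, but it may not depend on the realization. Let $\mathtt{mse}^{\rm opt}$ be the infimum of $\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}(\boldsymbol Y)\|^2$ over all admissible matrices and all estimators. Define

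$$\mathsf{snr}=\frac{P_\Phi}{P_z},\qquad C=\frac12\log(1+\mathsf{snr}),\qquad L=\log\frac nk,\qquad \rho=\frac{mC}{kL}.$$

The measurement rate of [1] is $R=m/\log n$. For fixed $k$ and $n\to\infty$ we have $\rho\sim RC/k$, so we call $\rho$ the normalized measurement rate.

For $\gamma\in(0,1]$, a *$\gamma$-support set* is a smallest set of indices that carries at least a fraction $\gamma$ of $\|\boldsymbol X\|^2$. Let $\ell$ be its size, and let $\boldsymbol w$ list the non-zero entries in decreasing order of magnitude. For fixed $\boldsymbol w$, [1, Proposition 1] states that such a set can be recovered at every rate above $R^\star(\boldsymbol w,\gamma)$, where

$$\frac1{R^\star(\boldsymbol w,\gamma)}=\min_{1\le i\le\ell}\frac1{2i}\log\frac{1+\mathsf{snr}\sum_{j>\ell-i}w_j^2}{1+\mathsf{snr}\,(1-\gamma)\|\boldsymbol w\|^2}.\tag{1}$$

The resulting MSE tends to the power of the omitted entries. We want to know how far other matrices and estimators can improve on these two guarantees.

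Throughout, $A=|V_1|$ has density $f$ on $[0,\infty)$, taken to be upper semicontinuous, and

$$\nu(s)=s f(s).$$

## 3. MAIN RESULTS

Consider the model of Section 2. The first result is not asymptotic.

**Proposition 1.** *For every symmetric log-concave amplitude law, all $m$, $k$, $n\ge2k$ and $\mathsf{snr}>0$, and every $t\ge0$,*

$$\mathtt{mse}^{\rm opt}\ge1-\rho\Big(1+\frac tC\Big)-3e^{-2t/3}-\frac2L.\tag{2}$$

*For Gaussian amplitudes,*

$$\mathtt{mse}^{\rm opt}\ge1-\rho\Big(1+\frac 1C\Big)-\frac2L.\tag{3}$$

*Both bounds remain valid if the estimator is given $\boldsymbol V$.*

In the setting of [1], with $k$ fixed and $n\to\infty$, the right side of (3) becomes $1-R(C+1)/k$. At high SNR the bounds determine the optimal tradeoff.

**Proposition 2.** *Fix a symmetric log-concave amplitude law. If $k\to\infty$, $C\to\infty$, $L/C\to\infty$ and $\rho\to r\in(0,\infty)$, then*

$$\mathtt{mse}^{\rm opt}\to(1-r)^+.\tag{4}$$

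The limit is attained by a Gaussian matrix in which roughly a fraction $(1-r)^+$ of the columns is set to zero. Thus discarding entries without regard to their size is asymptotically optimal. The hypotheses allow $n\to\infty$ to be taken first, as in [1]. They also allow $k=n^\theta$ with $0<\theta<1$ and $\mathsf{snr}=n^{o(1)}\to\infty$.

We next consider the recovery of $\gamma$-support sets. Let $b\ge0$ solve $\mathbb E\{A^2;A>b\}=\gamma$, and put

$$\kappa(\gamma)=\int_0^\infty\min\Big\{\nu(s),\ \sup_{u>b}\nu(u)\Big\}\frac{ds}s.\tag{5}$$

**Proposition 3.** *Fix a symmetric log-concave amplitude law and $\gamma\in(0,1]$. Let $k,C,L\to\infty$ with $\rho\to r$. For any admissible matrices and recovery maps, the probability $P_c$ of returning a $\gamma$-support set, averaged over the signal and the noise, satisfies*

$$\limsup P_c\le r/\kappa(\gamma).$$

*In particular, reliable recovery requires $r\ge\kappa(\gamma)$.*

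Counting the positions to be conveyed gives only $r\ge\Pr(A>b)$. In contrast, $\kappa(\gamma)=1$ whenever $b$ lies below the maximizer of $\nu$.

- For uniform amplitudes, $\kappa(\gamma)=1$ for every $\gamma>0$.
- For Gaussian amplitudes, $\kappa(\gamma)=1$ for $\gamma\ge0.81$, although a $0.81$-support set contains only about a third of the entries.
- For Gaussian amplitudes and $\gamma=1/2$, we have $\kappa\approx0.93$, whereas $\Pr(A>b)\approx0.12$.

Two observations relate these results to (1). First, fix $\boldsymbol w$ and let $\mathsf{snr}\to\infty$. If $\ell<k$, then $(1-\gamma)\|\boldsymbol w\|^2\ge w_k^2$, and $R^\star$ stays bounded away from zero. If $\ell=k$, then $R^\star\ge(1-o(1))k/C$, with asymptotic equality for $\gamma=1$. The tradeoff of [1] therefore becomes a single step at $\rho=1$. Proposition 2 gives the exact amount by which this step can be improved for large $k$.

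Second, for fixed $k$ and bounded random amplitudes, Gaussian matrices recover the whole support with asymptotic error probability at most $\Pr(R^\star(\boldsymbol w,1)\ge R)$ [3, Theorem 5 of the arXiv version]. After truncating the amplitudes, this shows that any fixed $\rho>1$ suffices at high SNR. Least squares on the support then identifies a $\gamma$-support set. Hence, if $\kappa(\gamma)=1$ and we let $n$, $\mathsf{snr}$ and $k$ grow in that order, no admissible matrix improves the rate $k/C$ to first order.

Table 1 gives a numerical comparison. The counting bound is $\mathbb E\{A^2;A\le a\}$, where $\Pr(A>a)=r$. It is the error left when the largest $rk$ entries are recovered.

| | $r=0.25$ | $r=0.5$ | $r=0.75$ |
|---|---|---|---|
| Guarantee from (1) | 1 | 1 | 1 |
| **Optimum (4), all three laws** | **0.75** | **0.5** | **0.25** |
| Counting bound, uniform | 0.422 | 0.125 | 0.016 |
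| Counting bound, Gaussian | 0.276 | 0.071 | 0.008 |
| Counting bound, Laplace | 0.163 | 0.033 | 0.003 |

**Table 1.** Limiting MSE as $n$, $\mathsf{snr}$ and $k$ tend to infinity in that order.

## 4. PROOFS

Sections 4.1–4.3 contain four lemmas, from which the propositions are derived in Sections 4.4 and 4.5. An arbitrary admissible matrix is fixed in all converse arguments.

The density $f$ is non-increasing, log-concave, and continuous inside its support. Hence $\nu$ is log-concave, and its non-empty superlevel sets at positive levels are compact intervals. We also use the standard fact that a log-concave density has a non-decreasing hazard rate $f(s)/\Pr(A>s)$ [7]. Equivalently,

$$\Lambda(s)=-\log\Pr(A>s)$$

is convex. In particular, $\Pr(A>s)\le e^{-f(0)s}$, and $\mathbb EA^2=1$ then gives $f(0)\le\sqrt2$.

### 4.1. Information About One Position

For $\boldsymbol v\in\mathbb R^j$ with $1\le j\le k$, define

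$$F(\boldsymbol v)=I\Big(S_1,\dots,S_j;\ \frac1{\sqrt k}\sum_{i\le j}v_i\boldsymbol\phi_{S_i}+\boldsymbol Z\ \Big|\ S_{j+1},\dots,S_k\Big),$$

and let $F$ vanish on the empty vector. This function is bounded and continuous. It is invariant under permutations of $\boldsymbol v$ and under $\boldsymbol v\mapsto-\boldsymbol v$. For $j<k$, put

$$\Delta(x|\boldsymbol v)=F(x,\boldsymbol v)-F(\boldsymbol v).$$

By the chain rule, $\Delta(x|\boldsymbol v)$ is the information about the position of an entry of amplitude $x$ when entries of amplitudes $\boldsymbol v$ interfere and all remaining positions are given. We need three properties:

$$\mathbb EF(\boldsymbol V)\le mC,\tag{6}$$

$$F(e^s\boldsymbol v)\le F(\boldsymbol v)+ms\quad\text{for } s\ge0,\tag{7}$$

$$\Delta(x|\boldsymbol v')\le\Delta(x|\boldsymbol v)+\log2\quad\text{if }\boldsymbol v\text{ is a subvector of }\boldsymbol v'\in\mathbb R^{k-1}.\tag{8}$$

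For (6), the amplitudes are independent and centered, so $\mathbb E\|\boldsymbol\phi\boldsymbol X\|^2=\|\boldsymbol\phi\|^2/n\le mP_\Phi$. Thus $\mathbb EF(\boldsymbol V)\le h(\boldsymbol Y)-h(\boldsymbol Z)\le mC$.

For (7), condition on $S_{j+1},\dots,S_k$ and let $\boldsymbol U$ be the noiseless sum. Adding independent Gaussian noise cannot reduce entropy, so

$$h(e^s\boldsymbol U+\boldsymbol Z)=h(\boldsymbol U+e^{-s}\boldsymbol Z)+ms\le h(\boldsymbol U+\boldsymbol Z)+ms.$$

For (8), fix the amplitudes $(x,\boldsymbol v')$, and let $\mathcal J$ index the entries of $\boldsymbol v'$ that are absent from $\boldsymbol v$. Then

$$\Delta(x|\boldsymbol v')=I(S_1;\boldsymbol Y)\le I(S_1;S_{\mathcal J})+I(S_1;\boldsymbol Y|S_{\mathcal J})=\log\frac n{n-|\mathcal J|}+\Delta(x|\boldsymbol v),$$

and $|\mathcal J|\le n/2$.

Now define the even continuous functions

$$\iota(x)=\mathbb E\,\Delta(x|V_2,\dots,V_k),\qquad q(x)=\min\Big\{1,\frac{\iota(x)+\log2}L\Big\}.$$

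The following form of Fano's inequality shows that $q(x)$ bounds the chance of locating an entry of amplitude $x$.

**Lemma 1.** *Let $\pi(1),\dots,\pi(n)\in[0,1]$ be functions of $(\boldsymbol Y,\boldsymbol V)$ whose sum is at most $k$. Then $\mathbb E\{\pi(S_j)|V_j\}\le q(V_j)$.*

*Proof.* Condition on $\boldsymbol V$, and let $S'$ be an independent uniform index. By convexity, $e^{L\pi}\le1+(e^L-1)\pi$, so $\mathbb Ee^{L\pi(S')}\le2$. The variational formula for relative entropy gives

$$I(S_j;\boldsymbol Y)\ge L\,\mathbb E\pi(S_j)-\log2.$$

Average over the amplitudes other than $V_j$, and use $\pi\le1$. $\square$

### 4.2. Peeling and Rescaling

We remove the entries one at a time while amplifying those that remain. Entry $j$ is removed when the amplification reaches $e^{T_j}$.

**Lemma 2.** *Let $(V_j,T_j)$, $1\le j\le k$, be i.i.d. pairs with $0\le T_j\le t$. Suppose that for every $s\in[0,t]$ and every Borel set $\mathcal B$,*

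$$\Pr(e^sV_1\in\mathcal B,\ T_1\ge s)\le\Pr(V_1\in\mathcal B).\tag{9}$$

*Then*

$$\mathbb E\,\iota(e^{T_1}V_1)\le\frac{m(C+t)}k+\log2.$$

*Proof.* Order the entries by increasing $T_j$, breaking ties by index. Let $\mathcal A_j$ be the set of entries that come after $j$, and put

$$\Delta_j=\Delta\big(e^{T_j}V_j\,\big|\,e^{T_j}\boldsymbol V_{\mathcal A_j}\big).$$

Start from $\boldsymbol V$ and follow this order. At entry $j$, first amplify the remaining vector until its total amplification is $e^{T_j}$, and then delete entry $j$. The deletion lowers $F$ by exactly $\Delta_j$. By (7), all the amplifications together raise $F$ by at most $mt$. The final value is zero, so

$$\sum_{j=1}^k\Delta_j\le F(\boldsymbol V)+mt.\tag{10}$$

Condition on $(V_j,T_j)=(x,s)$. The other pairs remain independent, and whether $i\in\mathcal A_j$ depends only on the $i$th pair. Since $i\in\mathcal A_j$ implies $T_i\ge s$, (9) shows that

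$$\mathcal B\mapsto\Pr(V_1\in\mathcal B)-\Pr(e^sV_i\in\mathcal B,\ i\in\mathcal A_j)$$

is a non-negative measure of mass $\Pr(i\notin\mathcal A_j)$.

If $i\in\mathcal A_j$, set $V_i'=e^sV_i$. Otherwise draw $V_i'$ independently from the normalization of this measure. The variables $V_i'$, $i\ne j$, are i.i.d. with the law of $V_1$, and they contain $e^s\boldsymbol V_{\mathcal A_j}$ as a subvector. By (8),

$$\mathbb E\{\Delta_j\mid V_j=x,T_j=s\}\ge\iota(e^sx)-\log2.$$

Take expectations in (10) and use (6). $\square$

To choose the $T_j$, let $\Theta$ be uniform on $(0,1)$ and independent of $V_1$, and put

$$B=\max\{s:\nu(s)\ge\Theta\,\nu(A)\}.$$

Almost surely $A<B<\infty$. The variable $\log A$ has density $\nu(e^u)$, so the point $(\log A,\Theta\nu(A))$ is uniform on the region

$$\mathcal R=\{(u,c):0<c\le\nu(e^u)\},$$

which has area one. This point can move to the right as far as $u=\log B$ without leaving $\mathcal R$.

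**Lemma 3.** *For every $t\ge0$,*

$$\mathbb E\max_{A\le s\le B}q(s)\le\rho\Big(1+\frac tC\Big)+3e^{-2t/3}+\frac2L.$$

*Proof.* Let $T_1$ be the smallest maximizer of $s\mapsto q(e^sA)$ on $[0,\min\{t,\log(B/A)\}]$. On the event $T_1\ge s$, the translated point $(\log A+s,\Theta\nu(A))$ lies in $\mathcal R$. Translation preserves area, and the sign of $V_1$ is independent of $(A,\Theta)$. Hence (9) holds. Lemma 2 gives

$$\mathbb E\,q(e^{T_1}A)\le\rho\Big(1+\frac tC\Big)+\frac{2\log2}L.$$

Unless $B>e^tA$, the variable on the left equals $\max_{[A,B]}q$. Since $0\le q\le1$, it remains to bound the probability of that event. With $s_0=e^{-2t/3}$, the same translation argument and Markov's inequality give

$$\Pr(B>e^tA)\le\Pr(A<s_0)+\Pr(A\ge e^ts_0)\le(\sqrt2+1)e^{-2t/3}.\qquad\square$$

### 4.3. An Inequality for Log-Concave Laws

The MSE weights each entry by its squared amplitude. The next lemma shows that the maximum in Lemma 3 dominates this weighting. No monotonicity of $q$ is needed.

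**Lemma 4.** *For every continuous $q:[0,\infty)\to[0,1]$,*

$$\mathbb E\{A^2q(A)\}\le\mathbb E\max_{A\le s\le B}q(s).$$

*Proof.* We first reduce the claim to intervals. Integrate over the level sets of $q$ and use $\mathbb EA^2=1$. It then suffices to prove

$$\Pr([A,B]\subseteq\mathcal K)\le\mathbb E\{A^2;A\in\mathcal K\}$$

for the closed sets $\mathcal K=\{q\le\lambda\}$. Since $A<B$, the event on the left places $[A,B]$ in one of the countably many non-degenerate components of $\mathcal K$. So it suffices to prove

$$\Pr(A\ge x,\ B\le y)\le\int_x^ys^2f(s)\,ds,\qquad0\le x<y\le\infty.\tag{11}$$

If $\Pr(A>y)=0$, then (11) follows from $\Pr(A\ge x)\le\mathbb E\{A^2;A\ge x\}$, which holds because increasing functions of $A$ are positively correlated.

Otherwise $\nu$ is continuous at $y$ and $c:=\nu(y)>0$. The event $B\le y$ forces $\Theta\nu(A)\ge c$. The left side of (11) is therefore at most $\int_x^y(\nu(s)-c)^+\,ds/s$. By log-concavity, the set $\{s<y:\nu(s)>c\}$ is empty or is an interval $(x_0,y)$ with $x_0>0$. The first case is trivial. In the second, replace $x$ by $\max(x,x_0)$. We see that (11) follows once we show

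$$G(x):=H(y)-H(x)-c\log\frac yx\le0\qquad\text{for all }0<x\le y,\tag{12}$$

where $H(s)=\int_0^s(1-u^2)f(u)\,du$.

Suppose that (12) fails. Since $G(y)=0$ and $G(0+)=-\infty$, the function $G$ has a positive maximum at some $x\in(0,y)$. There $G'(x)=0$, that is,

$$(1-x^2)\,\nu(x)=c.\tag{13}$$

Write $z=\Pr(A\le x)$ and $\eta=\Lambda(y)$. As $f$ is non-increasing, $\nu(x)\le z<1$. We reach a contradiction in four steps.

*Step 1: $c<0.34$.* Put $a=(1-\nu(x))/\nu(x)$. The hazard rate at $x$ is at least $1/(ax)$. Hence

$$\Pr(A>s)\le(1-\nu(x))\,e^{-(s-x)/(ax)}\qquad\text{for }s\ge x.$$

It follows that

$$1=\int_0^\infty2s\Pr(A>s)\,ds\le x^2+2(1-\nu(x))x^2(a+a^2)=x^2(1+2a^2).$$

By (13) and the inequality of arithmetic and geometric means,

$$\begin{aligned}\frac1c&\ge\frac{(1+a)(1+2a^2)}{2a^2}=1+\Big(\frac a3+\frac1{2a}\Big)+\Big(\frac a3+\frac a3+\frac1{2a^2}\Big)\\&\ge1+\frac2{\sqrt6}+\frac3{18^{1/3}}>2.95.\end{aligned}$$

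*Step 2: $c\ge\eta e^{-\eta}$ and $\eta>1.4$.* Convexity of $\Lambda$ and $\Lambda(0)=0$ give

$$c=y\Lambda'(y)e^{-\eta}\ge\eta e^{-\eta}.$$

By (13), $\nu(x)>\nu(y)$, so

$$\log f(y)-\log f(x)<-\log(y/x)\le-(y-x)/y.$$

Log-concavity now gives $f(s)\le f(y)e^{-(s-y)/y}$ for $s\ge y$. Integrating, we obtain $e^{-\eta}\le c<0.34$, and so $\eta>1$. On $[1,1.4]$ we have $\eta e^{-\eta}>0.345$. Therefore $\eta>1.4$.

*Step 3: an upper bound on $H(y)$.* The variable $E=\Lambda(A)$ is standard exponential, and $A/E$ is a non-increasing function of $A$. The share of $\mathbb EA^2$ that comes from $\{A>y\}$ is thus at most the share of $\mathbb EE^2$ that comes from $\{E>\eta\}$. The latter equals $e^{-\eta}(1+\eta+\eta^2/2)$. Since $H(\infty)=0$,

$$H(y)=\mathbb E\{A^2-1;A>y\}\le\eta e^{-\eta}(1+\eta/2).\tag{14}$$

*Step 4: the remaining terms.* Since $f$ is non-increasing,

$$H(x)\ge\Big(1-\frac{x^2}3\Big)z,\qquad\frac yx\ge\frac{1-e^{-\eta}}z.$$

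Let $\omega=z/c$. By (13), $\omega\ge1/(1-x^2)$, or equivalently $x^2\le1-1/\omega$. Hence $H(x)/c\ge(2\omega+1)/3\ge1$. The function $(2\omega+1)/3-\log\omega$ is minimized at $\omega=3/2$, where it exceeds $0.927$. Therefore

$$\frac{H(x)}c+\log\frac yx\ge0.927+\log\frac{1-e^{-\eta}}c.\tag{15}$$

The assumption $G(x)>0$ implies $H(y)>H(x)\ge c$. The function $u\mapsto H(y)/u+\log u$ decreases on $(0,H(y)]$. Step 2 and (14) thus give

$$\frac{H(y)}c+\log c\le\frac{H(y)}{\eta e^{-\eta}}+\log(\eta e^{-\eta})\le1-\frac\eta2+\log\eta.$$

Combining this with (15),

$$\frac{G(x)}c\le0.073-\log\frac{\sinh(\eta/2)}{\eta/2}\le0.073-\log\Big(1+\frac{0.7^2}6\Big)<0.$$

This contradiction proves (12). $\square$

### 4.4. MSE Performance

*Proof of Proposition 1.* Give $\boldsymbol V$ to the estimator, and let $\mathtt{mse}$ denote the error of the conditional mean. Let $\pi(i)$ be the posterior probability that $i$ is in the support, so that $\sum_i\pi(i)=k$. By the Cauchy–Schwarz inequality,

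$$\mathbb E\{X_i|\boldsymbol Y,\boldsymbol V\}^2\le\pi(i)\,\mathbb E\{X_i^2|\boldsymbol Y,\boldsymbol V\}.$$

Summing over $i$ and applying Lemma 1, we obtain

$$1-\mathtt{mse}=\mathbb E\big\|\mathbb E\{\boldsymbol X|\boldsymbol Y,\boldsymbol V\}\big\|^2\le\frac1k\sum_{j=1}^k\mathbb E\{V_j^2\pi(S_j)\}\le\mathbb E\{A^2q(A)\}.\tag{16}$$

Lemmas 3 and 4 now give (2).

For (3), note that $V_1^2-1$ is centered and independent of $F(V_2,\dots,V_k)$. By symmetry,

$$\mathbb E\{V_1^2\iota(V_1)\}=\mathbb E\,\iota(V_1)+\frac1k\mathbb E\big\{(\|\boldsymbol V\|^2-k)F(\boldsymbol V)\big\}.$$

The first term is at most $mC/k+\log2$, by Lemma 2 with $t=0$. For the second, $F$ is bounded, so we may differentiate the Gaussian density of $e^s\boldsymbol V$ under the integral sign. With (7), this gives

$$\mathbb E\big\{(\|\boldsymbol V\|^2-k)F(\boldsymbol V)\big\}=\frac d{ds}\,\mathbb EF(e^s\boldsymbol V)\Big|_{s=0}\le m.$$

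Substituting $q\le(\iota+\log2)/L$ in (16) proves (3). $\square$

*Proof of Proposition 2.* The lower bound follows from (2) with $t=\sqrt C$.

The upper bound is a standard covering argument. Fix $0<\lambda<\min(r,1)$ and $\epsilon>0$ with $\lambda+\epsilon<r$. Give the first $\lceil\lambda n\rceil$ columns of a random matrix $\boldsymbol\Phi$ i.i.d. $\mathcal N(0,P_\Phi/2)$ entries, and set the other columns to zero. Let $\boldsymbol X'$ be the part of $\boldsymbol X$ on the retained coordinates. With probability tending to one, $\|\boldsymbol X'\|\le2$ and $\boldsymbol X'$ has at most $k'=\lceil(\lambda+\epsilon)k\rceil$ non-zero entries.

The set of all such vectors on the retained coordinates has an $e^{-C}$-net $\mathcal Q$ with

$$|\mathcal Q|\le\binom n{k'}(5e^C)^{k'}\le\exp\big((\lambda+\epsilon+o(1))kL\big),$$

where we have used $C=o(L)$. Let $\hat{\boldsymbol X}$ minimize $\|\boldsymbol Y-\boldsymbol\Phi\boldsymbol u\|$ over $\boldsymbol u\in\mathcal Q$.

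Condition on a signal with the two properties above. For each $\boldsymbol u\in\mathcal Q$, the residual $\boldsymbol Y-\boldsymbol\Phi\boldsymbol u$ has i.i.d. centered Gaussian entries of variance

$$P_z\big(1+\mathsf{snr}\,\|\boldsymbol X'-\boldsymbol u\|^2/2\big).$$

Since $m\to\infty$, the net point nearest to $\boldsymbol X'$ has squared residual norm at most $4mP_z$ with probability tending to one. Now use the Chernoff bound $\Pr(\chi_m^2\le\theta m)\le(e\theta)^{m/2}$. The probability that some $\boldsymbol u$ with $\|\boldsymbol u-\boldsymbol X'\|\ge\epsilon$ has such a small residual is at most

$$|\mathcal Q|\Big(\frac{8e}{\epsilon^2\,\mathsf{snr}}\Big)^{m/2}\le\exp\big((\lambda+\epsilon-r+o(1))kL\big)\to0.$$

Thus $\Pr(\|\hat{\boldsymbol X}-\boldsymbol X'\|\ge\epsilon)\to0$. By Markov's inequality, $\boldsymbol\Phi$ is admissible with probability at least $1/2$. So the same convergence holds for some deterministic admissible matrices. Since $\|\hat{\boldsymbol X}\|\le2$ and $\mathbb E\|\boldsymbol X\|^4$ is bounded,

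$$\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|^2=\mathbb E\|\boldsymbol X-\boldsymbol X'\|^2+\mathbb E\|\boldsymbol X'-\hat{\boldsymbol X}\|^2\le1-\lambda+\epsilon^2+o(1).$$

Let $\epsilon\to0$ and then $\lambda\to\min(r,1)$. $\square$

### 4.5. Partial Support Recovery

*Proof of Proposition 3.* Fix $b<b_1<b_2<b_3$ with $b_3$ inside the support of $f$. A $\gamma$-support set need not be unique, so we first show that every such set contains almost all entries with $|V_j|>b_2$.

By the law of large numbers, with probability tending to one the entries with $|V_j|>b_1$ carry less than a fraction $\gamma$ of the power. On this event the $\ell$th largest magnitude $a$ satisfies $a\le b_1$.

Let $M$ be the sum of the $\ell$ largest values of $V_j^2$. By the minimality of $\ell$, the sum of $V_j^2$ over any $\gamma$-support set exceeds $M-a^2$. If the set omits $N$ entries of magnitude above $b_2$, this sum is at most $M-N(b_2^2-a^2)$. Therefore

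$$N\le\frac{b_1^2}{b_2^2-b_1^2}.\tag{17}$$

Define the bounded function

$$g(s)=\mathbb 1\{s>b_2\}+\frac{\Pr(A\le b_2,\ B\ge b_3)}{\Pr(b_2<A\le b_3)}\,\mathbb 1\{b_2<s\le b_3\}.$$

Then $\mathbb Eg(A)\ge\Pr(B\ge b_3)$. The maximum of $q$ on $[A,B]$ is always at least $q(A)$. On the event $\{A\le b_2,B\ge b_3\}$, it is also at least any average of $q$ over $(b_2,b_3]$. Lemma 3 with $t=\sqrt C$ therefore gives

$$\mathbb E\{g(A)q(A)\}\le\mathbb E\max_{A\le s\le B}q(s)\le r+o(1).\tag{18}$$

Let $\pi$ be the indicator of the returned set, replaced by zero if that set has more than $k$ elements. Lemma 1, (17) and the law of large numbers yield

$$\mathbb E\{g(A)q(A)\}\ge\frac1k\sum_{j=1}^k\mathbb E\{g(|V_j|)\pi(S_j)\}\ge P_c\,\mathbb Eg(A)-o(1).$$

Together with (18), this shows that $\Pr(B\ge b_3)\limsup P_c\le r$.

Finally, let $b_3\downarrow b$. The probability $\Pr(B>b)$ is the area of the part of $\mathcal R$ below the height $\sup_{u>b}\nu(u)$. By (5), this area is $\kappa(\gamma)$. $\square$

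## 5. RELATED PRIOR WORK AND CONCLUSION

We have determined the limiting tradeoff between the measurement rate and the MSE over all admissible matrices. The result covers i.i.d. symmetric log-concave amplitudes, with $k,\mathsf{snr}\to\infty$ and $\log\mathsf{snr}=o(\log(n/k))$.

The question and the notion of a $\gamma$-support set come from [1, 2]. For exact recovery with fixed $k$, the optimal rate over all matrices was found in [3]. Scarlett and Cevher [8] give partial recovery bounds for i.i.d. matrices, and Reeves, Xu and Zadik [9] prove an all-or-nothing MSE transition for Gaussian matrices and binary signals.

For arbitrary matrices, the closest works are [5, 6]. Reeves and Gastpar [5] bound the fraction of support errors by Fano's inequality and a genie that reveals some of the entries. Our removal of entries is of the same kind. The new step is to amplify the remaining entries and compare them with the original problem. Wu and Verdú [6] define the MSE of the optimal linear encoder for i.i.d. signals, bound it below by the rate-distortion limit, and note that no general formula is known. Proposition 2 evaluates its counterpart for exactly $k$-sparse signals in the limit above. Candès and Davenport [10] bound the minimax MSE for arbitrary matrices up to constant factors.

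Setting columns to zero is the rate sharing of [11], and is also implicit in the time sharing of [6]. Our contribution is the converse showing that it is asymptotically optimal for the MSE. The auxiliary height in Section 4.2 is the device used in slice sampling [12].

Partial recovery resembles decoding in an interference network. Converses are known there for Gaussian codes and for codes that achieve multiple-access capacity [13], while lattice codes can do better by aligning the interferers [14]. Davoodi and Jafar [15] rule out degrees-of-freedom gains when the channel coefficients have bounded joint densities over time. In our model the amplitudes are the same in all $m$ measurements, and the proof relies instead on the common codebook.

We have not determined the exact tradeoff at finite SNR or for fixed $k$, nor the exact rate for $\gamma$-support recovery when $\kappa(\gamma)<1$. Our bounds do not cover adaptive measurements, matrices tuned to the realized amplitudes, or amplitude laws outside the symmetric log-concave class.

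## 6. REFERENCES

[1] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "An achievable measurement rate-MSE tradeoff in compressive sensing through partial support recovery," in *Proc. IEEE ICASSP*, 2013.

[2] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "A measurement rate-MSE tradeoff for compressive sensing through partial support recovery," *IEEE Transactions on Signal Processing*, vol. 62, 2014.

[3] Y. Jin, Y.-H. Kim, and B.D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Transactions on Information Theory*, vol. 57, 2011. Preprint: arXiv:1003.0888.

[4] S. Aeron, V. Saligrama, and M. Zhao, "Information theoretic bounds for compressed sensing," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[5] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Transactions on Information Theory*, vol. 59, 2013.

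[6] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[7] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.

[8] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[9] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. Conference on Learning Theory*, 2019.

[10] E.J. Candès and M.A. Davenport, "How well can we estimate a sparse vector?," *Applied and Computational Harmonic Analysis*, vol. 34, 2013.

[11] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Transactions on Information Theory*, vol. 58, 2012.

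[12] R.M. Neal, "Slice sampling," *Annals of Statistics*, vol. 31, 2003.

[13] F. Baccelli, A. El Gamal, and D. Tse, "Interference networks with point-to-point codes," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[14] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[15] A.G. Davoodi and S.A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Transactions on Information Theory*, vol. 62, 2016.
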